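# Pacer: The Price of Not Knowing the Channel in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

A wireless federated learning (FL) system must decide which clients upload, and at what power, before it knows how the channels will evolve. We ask how much training accuracy this ignorance costs when the channel gains form an arbitrary sequence. At most $m$ of the $N$ clients upload in each round, total airtime is limited, and $R$ clients have limited batteries. The global loss is smooth and possibly non-convex, each upload carries a fixed number of stochastic gradients, and bounds on the smoothness, variances, and initial gap are known. Error is the squared gradient norm guaranteed with constant probability over problems of all dimensions. We give an online algorithm, Pacer, whose error on every channel sequence is within a factor $O(\log N\,\log(R+2))$ of that of the best algorithm that knows the whole sequence and has the same budgets. When the best error is below an explicit noise threshold, the factor improves to $O(\log\log N+\sqrt{\log(R+2)})$, and no randomized online algorithm guarantees a smaller order. Neither factor depends on the horizon, the budgets, or the range of the gains. This independence requires feedback from learning: schedules that depend on the channels alone can lose a factor $\Omega(\sqrt{\log T})$ over $T$ rounds, even with two clients.

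CCS Concepts: • **Computing methodologies** → **Machine learning**; • **Theory of computation** → **Online algorithms**; • **Networks**

Additional Key Words and Phrases: federated learning, client sampling, power allocation, competitive analysis, lower bounds

## 1 INTRODUCTION

In federated learning (FL) [13], a server and $N$ clients cooperate to solve

$$\min_{w\in\mathbb R^d} f(w):=\sum_{n=1}^N p_nf_n(w),\tag{1}$$

where the positive weights $p_n$ sum to one and only client $n$ can access $f_n$. Over a wireless uplink, every contribution from a client costs airtime and energy, and both costs change with the channel. The server must repeatedly choose between paying for an update now and waiting for a better channel that may never come.

Xu, Liang, Boudreau, and Sokun [21] treat this as an online problem. Their Clipper algorithm selects sampling probabilities and powers by Lyapunov optimization. Its guarantee concerns the long-run average of a surrogate, such as one term of a convergence bound plus a charge for airtime. The guarantee also assumes that the state is independent across rounds. As they point out, the gradient norms and losses in that state depend on earlier sampling decisions.

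This leaves open the question that motivates the formulation: *how much worse must the trained model be because the future channels are unknown?* To answer it, one must compare final training errors, drop the statistical assumptions on the channel, and let the competitor change the learning algorithm as well as the schedule.

Classical results suggest a large loss. Spending a fixed budget over arbitrary channels has a competitive ratio logarithmic in the range of the gains [4, 10]. Moreover, the variance of an aggregated gradient is a sum of reciprocals, and online allocation for such an objective has a ratio of about $\sqrt N$ [11]. We show that neither barrier applies to the training error.

Our results hold for smooth global losses, bounded-variance stochastic gradients, a fixed number of gradients per upload, and known problem constants. Error is measured in the worst case over problems of all dimensions, and $R$ denotes the number of battery-limited clients.

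- We design an online algorithm, Pacer, that never exceeds a budget. On every channel sequence, its error is at most $O(\log N\log(R+2))$ times that of the best clairvoyant algorithm. It needs neither the horizon nor a target accuracy. The competitor may use local steps, biased sampling, and free reports of gradient norms or losses.
- At high accuracy, meaning that the clairvoyant error is below the noise threshold of Theorem 2, we determine the optimal competitive ratio up to constants. It is
$$\Theta\big(\log\log N+\sqrt{\log(R+2)}\big).$$
Pacer attains this ratio, and the lower bound holds for all randomized online algorithms. Without the threshold, the ratio is $\Omega(\log N/\log\log N)$.
- We prove that learning and communication must be designed jointly. If the schedule depends only on the channels, the ratio is unbounded even for two clients, whereas Pacer's ratio is then a constant.

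Section 2 reviews earlier work. Section 3 presents the model, the benchmark, and Pacer. Section 4 studies three cases that give the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Client Sampling and Communication Resource Allocation

Clients have been sampled according to gradient norms [7], losses [8], and fixed communication or query costs [12, 14]. Time-varying channels are usually handled by Lyapunov optimization [17, 20, 21]. On arbitrary sample paths, this technique compares with a policy that looks ahead over a frame and meets the constraints within each frame [15, 20]. We are not aware of an earlier result that compares the final error with that of an unrestricted clairvoyant algorithm.

When the arrival times of gradients are given, Malenia SGD [19] holds the model fixed until the aggregated variance is small. Tyurin [18] proved it optimal among zero-respecting algorithms under arbitrary computation dynamics. We use its aggregation rule, and our benchmark has the same form as his bound. In our problem, however, the algorithm chooses the arrivals and pays for them. We therefore prove a version of that bound for adaptively chosen schedules, as a tool for the online results. Its hard function builds on the chains of [1, 6] and uses the block structure, radial map, and gates found in [16].

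### 2.2 Online Allocation under Arbitrary Inputs

One-way trading [10] and online power allocation [4] have ratios that grow with the range of prices. Huang et al. [11] show that online harmonic welfare has ratio $\sqrt N$ up to lower-order factors.

We borrow exponential resource prices from [2], nested adversaries from [3, 11], and the stopping argument of one-way trading from [10]. Matching the sampling variance to the gradient norm is the idea of the norm test [5]. The new ingredients are the use of this test to pace budgets against an adversary, and a potential that falls doubly exponentially as the competitor makes progress.

## 3 A COMPETITIVE FRAMEWORK FOR ONLINE CLIENT SAMPLING AND POWER ALLOCATION

### 3.1 System and Learning Model

There are $N\ge2$ clients and $T$ rounds. The channel sequence $\boldsymbol h=(h_n^{(t)})$ is any array of non-negative gains, fixed before training. If $h_n^{(t)}>0$, client $n$ can upload in round $t$ at a power $P\in(0,P_{\max}]$. As in [21], this takes airtime

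$$\tau_n^{(t)}(P)=\frac{M}{B\log_2(1+h_n^{(t)}P/N_0)},$$

where $M$ is the upload size, $B$ the bandwidth, and $N_0$ the noise power. A *schedule* $\mathcal S$ specifies the uploading sets $\mathcal S^{(t)}$ and their powers $P_n^{(t)}$. It is *feasible* if, for all $t$ and $n$,

$$|\mathcal S^{(t)}|\le m,\qquad \sum_t\sum_{n\in\mathcal S^{(t)}}\tau_n^{(t)}(P_n^{(t)})\le\bar\tau,\qquad \sum_{t:\,n\in\mathcal S^{(t)}}P_n^{(t)}\tau_n^{(t)}(P_n^{(t)})\le E_n.$$

Here $\bar\tau<\infty$ is the airtime budget, and exactly $R$ of the batteries $E_n\in(0,\infty]$ are finite. Unlike [21], we charge physical energy and require the constraints on every sample path. Quantization is ignored. Since $M$ matters only through $M/\bar\tau$ and $M/E_n$, the budgets can be read in units of the model size.

**Assumption 1 (Smoothness and initial gap).** *Each $f_n$ is differentiable, $f$ is $\beta$-smooth, and $f(0)-\inf f\le\Delta$.*

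**Assumption 2 (Stochastic gradients).** *Client $n$ has a stochastic gradient $g_n(w,\xi)$ with mean $\nabla f_n(w)$ and variance at most $\sigma_n^2$, where $\sigma_n>0$.*

These are weaker than the non-IID assumptions of [21]. A *problem* consists of a dimension $d$, local losses, and stochastic gradients that satisfy them. Each client has $J$ fresh independent samples $\xi$ in each round. A *system* is a choice of all parameters other than the problem and the channel sequence, and it is known to the algorithms. We write

$$a_n=\frac{p_n^2\sigma_n^2}{J},\qquad a_{\min}=\min_na_n,\qquad \Lambda=\ln(16N),\qquad \gamma=\ln(R+3).$$

### 3.2 Online Formulation and Clairvoyant Benchmark

An algorithm may be randomized. Each of its rounds has three steps.

1. The server observes the current gains and receives a free *report* of $Q$ bits. The report may be any function of the problem, all samples, the random seed, and the gains known to the algorithm. The length $Q$ is arbitrary but does not depend on $d$.
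2. The server chooses the clients and powers and broadcasts everything it knows.
3. Each chosen client evaluates its $J$ stochastic gradients and uploads them. Each evaluation point may depend on the broadcast and on that client's earlier evaluations in the round.

The schedule must be feasible, and the server finally outputs a model $\hat w$. The reports cover the norm and loss feedback of [7, 8, 21]. An *online* algorithm knows only the gains so far, while a *clairvoyant* algorithm knows all of $\boldsymbol h$. Define

$$\operatorname{err}(\mathcal A,\boldsymbol h)=\inf\big\{\varepsilon:\ \Pr[\|\nabla f(\hat w)\|^2\le\varepsilon]\ge\tfrac23\text{ for every problem}\big\},$$

and let $\operatorname{opt}(\boldsymbol h)$ be its infimum over clairvoyant algorithms $\mathcal A$.

We first express this benchmark in terms of schedules. For an interval $I$ of rounds, let $b_n(I)$ count the uploads of client $n$, and put

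$$V(I)=\sum_{n=1}^N\frac{a_n}{b_n(I)},\qquad\text{with }a_n/0=\infty.$$

If the model stays fixed during $I$, then $V(I)$ bounds the variance of $\sum_np_n\bar g_n$, where $\bar g_n$ averages the gradients received from client $n$. The *resolution* of a schedule is

$$\operatorname{res}(\mathcal S)=\min\Big\{\beta\Delta,\ \min_{I_1,\dots,I_K}\max\Big\{\frac{\beta\Delta}{K},V(I_1),\dots,V(I_K)\Big\}\Big\},$$

where the inner minimum is over all non-empty families of disjoint intervals. Thus, for $\varepsilon<\beta\Delta$, we have $\operatorname{res}(\mathcal S)\le\varepsilon$ exactly when at least $\beta\Delta/\varepsilon$ disjoint intervals satisfy $V\le\varepsilon$. Let $\varepsilon^*(\boldsymbol h)$ be the least resolution of a feasible schedule.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with a universal constant $c_1>0$.*

*(a) Fix a system, a report length $Q$, and $0<\varepsilon<\beta\Delta$. There is a random problem on which, for every channel sequence and every algorithm, the realized schedule and the output satisfy*

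$$\Pr\big[\operatorname{res}(\mathcal S)>\varepsilon\ \text{ and }\ \|\nabla f(\hat w)\|^2\le c_1\varepsilon\big]\le\tfrac1{10}.$$

*(b) For every channel sequence, $c_1\varepsilon^*(\boldsymbol h)\le\operatorname{opt}(\boldsymbol h)\le9\,\varepsilon^*(\boldsymbol h)$.*

Proof. See Appendix A. □

### 3.3 The Per-round Subproblem and Its Solution

Pacer works in *stages*. During a stage, the model and a variance *tolerance* $v$ are fixed. With $b_n$ counting the uploads of client $n$ so far in the stage, define

$$\phi_n=\frac{a_n}{a_n+vb_n},\qquad \Phi=\sum_{n=1}^N\phi_n,\qquad \delta_n=\frac{\phi_n^2}{a_n/v+\phi_n}.\tag{2}$$

One more upload by client $n$ lowers the potential $\Phi$ by exactly $\delta_n$. A stage starts with $\Phi=N$ and ends when $\Phi\le1/2$. At that point $vb_n\ge a_n$ for every $n$, so

$$\sum_n a_n/b_n\le2v\Phi\le v.\tag{3}$$

Let $z_n$ be the fraction of its battery that client $n$ has used. The *price* of an upload is

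$$\kappa_n(P)=\tau_n^{(t)}(P)\Big(\frac1{\bar\tau}+\lambda_nP\Big),\qquad \lambda_n=\frac{2\gamma e^{\gamma z_n}}{(R+1)E_n},$$

with $z_n=\lambda_n=0$ if $E_n=\infty$. An upload is *light* if its energy is at most $E_n/\gamma$. Set $H=51\beta\Delta$ and

$$\theta(\Phi)=\frac Hv\times\begin{cases}5\Phi^{3/2},&v\le a_{\min}\quad\text{(a fine stage)},\\ \Lambda\Phi,&v>a_{\min}\quad\text{(a coarse stage)}.\end{cases}$$

In each round, Pacer solves

$$\textbf{P:}\quad\max\ \sum_{n\in\mathcal S^{(t)}}\big(\delta_n-\theta(\Phi)\,\kappa_n(P_n)\big)\quad\text{s.t. }|\mathcal S^{(t)}|\le m\text{ and all uploads are light}.$$

As in [21], the power can be optimized first.

**Step 1.** Energy increases with power, so the admissible light powers of client $n$ form an interval $(0,P_n^{\rm cap}]$. The client is skipped if there are none. Otherwise, differentiating $\kappa_n$ gives its minimizer

$$P_n=\min\Big\{P_n^{\rm cap},\ \frac{N_0}{h_n^{(t)}}\big(e^{1+W_0((X_n-1)/e)}-1\big)\Big\},\qquad X_n=\frac{h_n^{(t)}}{N_0\bar\tau\lambda_n},$$

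where $W_0$ is the principal Lambert function. If $\lambda_n=0$, then $P_n=P_n^{\rm cap}$.

**Step 2.** Select up to $m$ clients with the largest positive values of $\delta_n-\theta(\Phi)\kappa_n(P_n)$.

### 3.4 Pacer Algorithm

It remains to choose the tolerances. The function $\theta$ limits the total price of a stage to $v/H$. A step taken while $\|\nabla f\|^2$ is well above $v$ lowers the loss by order $v/\beta$, and the loss can fall by only $\Delta$ in total. Pacer therefore keeps its tolerance while the gradients remain large and halves it otherwise. Spending is then charged to the decrease of the loss, so no budget has to be reserved for each possible accuracy. The stages that share a tolerance form an *epoch*.

**Algorithm 1: PACER**

**Input:** the system parameters, except $T$. **Output:** $\hat w$.

1. Set $w=\hat w=0$, $v=A=\beta\Delta$, and $b_n=z_n=0$ for all $n$.
2. In each round, observe the gains and solve **P**. Each selected client uploads $J$ stochastic gradients at $w$. Update $b_n$ and $z_n$.
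3. If $\Phi\le1/2$ after the round, end the stage:
   - Compute $g=\sum_np_n\bar g_n$ from this stage's uploads, and record $(w,g)$ in the current epoch.
   - Set $w\leftarrow w-g/\beta$, and $b_n\leftarrow0$ for all $n$.
   - If the mean of $\|g\|^2$ over the epoch is at most $4v$, close the epoch: set $\hat w$ to a uniformly random model recorded in it, and halve $v$.
   - Set $A\leftarrow A+v$. If $A>H$, halt.

**Theorem 2.** *Under Assumptions 1 and 2, Pacer is always feasible. There are universal constants $C,c>0$ such that, for every system and every channel sequence:*

*(a) $\operatorname{err}(\text{Pacer},\boldsymbol h)\le C\gamma\Lambda\,\operatorname{opt}(\boldsymbol h)$.*

*(b) If $\operatorname{opt}(\boldsymbol h)\le c\,a_{\min}\Lambda^{-3/2}$, then $\operatorname{err}(\text{Pacer},\boldsymbol h)\le C(\ln\Lambda+\sqrt\gamma)\operatorname{opt}(\boldsymbol h)$.*

Proof. See Appendix B. □

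Since Pacer does not use $T$, these bounds apply at whichever round training is stopped. Pacer uses no reports, and its scheduler receives one bit from the learner per stage: whether to halve $v$.

## 4 LOWER BOUND CASE STUDIES

A finite set of channel sequences *forces ratio $\rho$* if every online algorithm, even one designed for that set, has $\operatorname{err}\ge\rho\operatorname{opt}$ on some member. In this section, $c>0$ is a universal constant.

### 4.1 Case One: Contention for Upload Slots

Suppose that the budgets are plentiful but clients repeatedly become unreachable. A clairvoyant server first serves those that are about to disappear.

**Theorem 3.** *Let $N\ge2$, $0\le R\le N$, and $\delta>0$.*

*(a) Some system with these $N$ and $R$ has a set of channel sequences that forces ratio $c\ln\Lambda$ and on which $\operatorname{opt}\le\delta a_{\min}$.*

*(b) Without the condition on $\operatorname{opt}$, some such system has a set that forces ratio $c\Lambda/\ln\Lambda$.*

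Proof. See Appendix C.1. □

Part (b) shows that the accuracy condition in Theorem 2(b) cannot be dropped.

### 4.2 Case Two: Limited Batteries

Now suppose that all clients are always reachable, but different groups have poor channels at different times. A clairvoyant server drains a battery only when that client will have good channels afterwards.

**Theorem 4.** *Let $N\ge2$, $0\le R\le N$, and $\delta>0$. Some system with these $N$ and $R$ has a set of channel sequences that forces ratio $c\sqrt\gamma$ and on which $\operatorname{opt}\le\delta a_{\min}$.*

Proof. See Appendix C.2. □

By Theorems 2(b), 3(a), and 4, the optimal high-accuracy ratio, in the worst case over systems with given $N$ and $R$, is $\Theta(\ln\Lambda+\sqrt\gamma)$.

### 4.3 Case Three: Scheduling without Learning Feedback

Call an online algorithm *channel-only* if its client sets and powers depend only on the gains and its random seed. Its learning rule may be arbitrary.

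**Theorem 5.** *For infinitely many $T$, there is a system with $N=R=2$ in which every channel-only algorithm has $\operatorname{err}\ge c\sqrt{\ln T}\,\operatorname{opt}$ on some channel sequence.*

Proof. See Appendix C.3. □

In these systems Pacer has a constant ratio by Theorem 2(a). The gain from letting learning inform the scheduler is therefore unbounded.

## 5 CONCLUSION

In the model studied here, ignorance of future channels costs at most a polylogarithmic factor in the number of clients, however the channels behave. At high accuracy, the optimal factor is $\Theta(\log\log N+\sqrt{\log(R+2)})$, and attaining it requires feedback from learning.

Several limits remain. Without the accuracy condition, there is a gap between $\Lambda/\ln\Lambda$ and $\gamma\Lambda$. Our benchmark is taken over all dimensions and requires only the global loss to be $\beta$-smooth, so it may be smaller under the stronger assumptions of [21]. The model does not let idle clients accumulate gradients for later uploads. Finally, the constants are large and we have not evaluated Pacer experimentally.

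## A PROOF OF THEOREM 1

### A.1 Part (b), Given Part (a)

By smoothness, a step $w'=w-g/\beta$ satisfies

$$2\beta\big(f(w')-f(w)\big)\le\|g-\nabla f(w)\|^2-\|\nabla f(w)\|^2.\tag{4}$$

In particular $\|\nabla f(0)\|^2\le2\beta\Delta$, which gives the upper bound if $\varepsilon^*=\beta\Delta$.

Otherwise, a feasible schedule has $K\ge\beta\Delta/\varepsilon^*$ disjoint intervals with $V\le\varepsilon^*$. Take one step per interval with $g=\sum_np_n\bar g_n$, and output one of the $K$ evaluation points uniformly at random. Summing (4) gives $\mathbb E\|\nabla f(\hat w)\|^2\le2\beta\Delta/K+\varepsilon^*\le3\varepsilon^*$. Markov's inequality yields $\operatorname{opt}\le9\varepsilon^*$.

If $\varepsilon<\varepsilon^*$, every feasible schedule has resolution above $\varepsilon$, so part (a) gives $\operatorname{opt}\ge c_1\varepsilon$. Letting $\varepsilon\uparrow\varepsilon^*$ proves the lower bound.

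### A.2 The Random Problem

Let $L=\lfloor3\beta\Delta/\varepsilon\rfloor$, let $D$ be large, and write $x=(x_1,\dots,x_L)$ with $x_j\in\mathbb R^D$. On $\mathbb R^D$ define

$$r(z)=\sqrt{1+\|z\|^2},\qquad \pi(z)=\nabla r(z)=\frac{z}{r(z)},\qquad \pi'(z)=\frac{I-\pi(z)\pi(z)^\top}{r(z)}.$$

Both $\pi$ and its Jacobian $\pi'$ have norm at most 1, and $\pi'$ is 3-Lipschitz. Fix a smooth nondecreasing function $\Psi$ that equals 0 on $(-\infty,1/16]$ and 1 on $[1/8,\infty)$.

Draw independent vectors $u_j,\zeta_{n,j}\sim\mathcal N(0,I/D)$. Split $u_j$ into the *shares*

$$u_{n,j}=\frac{u_j}{N}+128\Big(\zeta_{n,j}-\frac1N\sum_{n'}\zeta_{n',j}\Big),$$

which sum to $u_j$. With $y_0=1$ and $y_j=\langle u_j,\pi(x_j)\rangle$, put

$$F_n(x)=\sum_{j=1}^L\Big[\frac{r(x_j)}N-\Psi(y_{j-1})\Big(\frac2N+\langle u_{n,j},\pi(x_j)\rangle\Big)\Big],$$

$$F(x)=\sum_nF_n(x)=\sum_{j=1}^L\big[r(x_j)-\Psi(y_{j-1})(2+y_j)\big].$$

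Let $\mathcal G$ be the event that $3/4\le\|u_j\|^2\le4$ for all $j$. Its probability tends to 1 as $D\to\infty$.

**Lemma 1.** *On $\mathcal G$, the function $F$ is $\beta_0$-smooth for a universal $\beta_0$, and $F(0)-\inf F\le4L$. Moreover, $\|\nabla F(x)\|\ge1/8$ whenever $y_L<1/8$.*

Proof. Each summand of $F$ has a universally bounded Hessian and involves at most two consecutive blocks. Summing the odd and even terms separately proves smoothness. Since $|y_j|\le2$, we have $F(0)\le L$ and $F\ge-3L$.

Let $j$ be the first index with $y_j<1/8$. Abbreviate $u=u_j$, $y=y_j$, $\pi=\pi(x_j)$, and $s=1/r(x_j)\in(0,1]$. Then

$$\nabla_jF=\pi-qs(u-y\pi),\qquad q=1+\Psi'(y_j)(2+y_{j+1})\ge1,$$

with $q=1$ if $j=L$. Since $\|\pi\|^2=1-s^2$,

$$\langle\nabla_jF,\pi-u\rangle=1-s^2-y+qs\big(\|u\|^2-y^2-s^2y\big).$$

If $y\le-1/2$, the last bracket is non-negative and the expression is at least $1/2$. If $-1/2<y<1/8$, the bracket is at least $1/2$, and the expression is at least $1-s^2+s/2-1/8\ge3/8$. The claim follows from $\|\pi-u\|\le3$. □

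Set

$$\alpha^2=\frac{\varepsilon}{\max\{2^{15},12\beta_0\}},\qquad p_nf_n(w)=\frac{\beta_0\alpha^2}{\beta}F_n(x),\qquad x=\frac{\beta w}{\beta_0\alpha}.$$

Then $\nabla f(w)=\alpha\nabla F(x)$, and Assumption 1 holds on $\mathcal G$ by Lemma 1.

To define the stochastic gradients, note that

$$\nabla_jF_n=\frac{\pi(x_j)}N-\Psi(y_{j-1})\pi'(x_j)u_{n,j}-\Psi'(y_j)\Big(\frac2N+\langle u_{n,j+1},\pi(x_{j+1})\rangle\Big)\pi'(x_j)u_j,\tag{5}$$

where the last term is absent for $j=L$. A sample is $\xi=(\xi_1,\dots,\xi_L)$, with independent $\mathcal N(0,I/D)$ blocks. Let

$$\nu_n^2=\frac{p_n^2\sigma_n^2}{2\alpha^2},\qquad j(x)=1+\max\{0\le i<L:\ y_i>1/16\}.$$

Define $g_n(w,\xi)$ as $\alpha/p_n$ times the vector (5), with the share $u_{n,j(x)}$ replaced by $u_{n,j(x)}+\nu_n\xi_{j(x)}$ wherever it appears explicitly.

This is unbiased because (5) is affine in that share. Before scaling, the noise has second moment at most $\nu_n^2$ in block $j(x)$ and at most $4\nu_n^2\|\Psi'\|_\infty^2/D$ in the preceding block. Hence Assumption 2 holds on $\mathcal G$ for large $D$. The random problem is this construction conditioned on $\mathcal G$. We work without the conditioning until the last step.

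### A.3 Hiding One Direction

An *observation* of block $j$ from client $n$ is a vector $u_{n,j}+\nu_n\xi_j$ with a fresh sample.

**Lemma 2.** *Fix counts $k_n\ge0$ with $\sum_n\nu_n^2/k_n\ge128^2$, the sum being infinite if some $k_n=0$. Let $x_j$ be a function of $k_n$ observations of block $j$ from each client $n$, and of independent randomness. Then $\Pr[y_j>1/16]\le2e^{-D/2048}$.*

Proof. Let $\hat u$ be the conditional mean of $u_j$ given the observations. By joint Gaussianity, $\hat u\sim\mathcal N(0,\varrho I/D)$ for some $\varrho$, and $u_j-\hat u$ is independent of the observations.

Consider one coordinate, scaled by $\sqrt D$. That coordinate of $\hat u$ is a linear combination of the observations. Let $\mu_n$ be the total coefficient on client $n$, and let $\bar\mu=\frac1N\sum_n\mu_n$. Its covariance with the coordinate of $u_j$ is $\bar\mu$. For a conditional mean this covariance equals the variance, so $\bar\mu=\varrho$. Also,

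$$\varrho\ge128^2\sum_n(\mu_n-\bar\mu)^2+\sum_{n:\,k_n>0}\frac{\mu_n^2\nu_n^2}{k_n}.$$

If some $\mu_n\le\varrho/2$, the first term is at least $128^2\varrho^2/4$. Otherwise every $k_n$ is positive, and the second term is at least this large. Thus $\sqrt\varrho\le1/64$.

Gaussian concentration now gives $\Pr[\|\hat u\|>1/32]\le e^{-D/2}$. Given $x_j$, the variable $\langle u_j-\hat u,\pi(x_j)\rangle$ is a centered Gaussian of variance at most $1/D$. It exceeds $1/32$ with probability at most $e^{-D/2048}$. □

### A.4 Proof of Part (a)

Define the *level-$j$ oracle* by the rule for $g_n$, with $y_i$ replaced by 0 for every $i\ge j$, including in the definition of $j(x)$. By (5), it has two properties.

- It agrees with $g_n$ whenever $y_i\le1/16$ for all $i\ge j$.
- Its answer depends only on $x$, the Gaussian variables of blocks below $j$, and one observation of block $j$. Indeed, $u_{n,j}$ enters only if $y_{j-1}>1/16$, and then it is the share that receives noise.

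Fix the channel sequence and the algorithm's seed. Also fix a sequence of reports and a sequence of client sets whose resolution exceeds $\varepsilon$. Cut the rounds greedily into segments, ending each segment at the first round at which it has $V\le\varepsilon$. The number $k$ of completed segments is less than $\beta\Delta/\varepsilon$, so $2k+1\le L$.

Give level $2i$ to the last round of segment $i$, and level $2i-1$ to its other rounds. Give level $2k+1$ to the remaining rounds and to the output. The *virtual run* feeds the algorithm the fixed reports, forces the fixed client sets, and answers each evaluation with the oracle of its level. The algorithm's rules are extended arbitrarily to histories that could not otherwise occur.

Consider an evaluation point or output of level $j$ in this run. It is independent of all blocks above $j$. Its dependence on block $j$ is as follows.

- If $j$ is odd, it uses only observations from the level-$j$ rounds. These rounds have $V>\varepsilon$, so $\sum_n\nu_n^2/k_n=V/(2\alpha^2)\ge128^2$.
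- If $j$ is even, it uses only one client's observations in the current round. Since $N\ge2$, some $k_n$ is zero.

Apply Lemma 2 to block $j$, and to each higher block with no observations. Except with probability $2Le^{-D/2048}$, the point has $y_i\le1/16$ for all $i\ge j$.

There are at most $2^{(Q+N)T}$ virtual runs, each with at most $NJT+1$ points. Neither number depends on $D$. For large $D$, therefore, the preceding conclusion holds at every point of every virtual run with probability at least $9/10$, even conditionally on $\mathcal G$.

Suppose this happens and the real schedule has resolution above $\varepsilon$. The real reports and client sets then define one of the virtual runs. By induction over evaluations and the first oracle property, the two runs have the same points, answers, and output. Thus $y_L\le1/16$ at the output, and Lemma 1 gives $\|\nabla f(\hat w)\|^2\ge\alpha^2/64$. Part (a) follows with the universal constant $c_1=\alpha^2/(65\varepsilon)$. □

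## B PROOF OF THEOREM 2

Fix the channel sequence and write $\varepsilon^*=\varepsilon^*(\boldsymbol h)$. Note that $1\le\gamma\le\Lambda$, $\Lambda\ge3$, and $1\le\ln\Lambda\le\sqrt\Lambda$.

### B.1 Feasibility

**Lemma 3.** *Pacer is feasible on every sample path. At Pacer's final multipliers $\lambda_n$, every feasible schedule has total price at most $5\gamma$.*

Proof. The optimal value of **P** is non-negative. Hence a round that lowers $\Phi$ from $x>1/2$ to $y$ has price at most $(x-y)/\theta(x)$. Since $\theta$ is increasing, the price of a stage is at most

$$\frac{1/2}{\theta(1/2)}+\int_{1/2}^N\frac{dx}{\theta(x)}\le\frac vH.$$

Here we used $3\sqrt2\le5$ for fine stages and $1+\ln(2N)\le\Lambda$ for coarse stages. By the halting rule, the tolerances of all started stages sum to at most $H$. Pacer's total price is therefore at most 1.

Let $z_0$ be the fraction of airtime used, and consider

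$$z_0+\frac1{R+1}\sum_n(e^{\gamma z_n}-1).$$

Since $e^x-1\le2x$ on $[0,1]$, a light upload increases this quantity by at most its price. It thus stays at most 1. This gives $z_0\le1$ and $e^{\gamma z_n}\le R+2<e^\gamma$, proving feasibility.

It also gives $\sum_{n:E_n<\infty}e^{\gamma z_n}\le2R+1$. Any feasible schedule therefore has price at most $1+\sum_{n:E_n<\infty}\lambda_nE_n\le1+4\gamma\le5\gamma$. □

### B.2 Progress against the Clairvoyant Schedule

**Lemma 4.** *Suppose that $\rho\varepsilon^*\le\beta\Delta$ and that either*

*(i) $\rho=300(\ln\Lambda+\sqrt\gamma)$ and $\rho\varepsilon^*\le a_{\min}/\Lambda$, or*

*(ii) $\rho=5000\gamma\Lambda$.*

*Then, on every sample path, by the end of round $T$ Pacer has halted or has tolerance below $\rho\varepsilon^*$.*

Proof. Suppose not. Every stage then has $v\ge\rho\varepsilon^*$. With $K=H/(\rho\varepsilon^*)\ge51$, there are at most $K$ stages, and $H/v\le K$ in each.

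Take a feasible schedule of resolution $\varepsilon^*$, which we call the competitor. It has at least $\beta\Delta/\varepsilon^*=\rho K/51$ disjoint intervals with $V\le\varepsilon^*$. For an interval $I$, let $b_n'$ count the competitor's light uploads, let $V'=\sum_na_n/b_n'$, and let $\Gamma(I)$ be their total price at the final multipliers. Each client makes fewer than $\gamma$ uploads that are not light. Consequently,

$$b_n(I)\ge2\gamma\quad\Longrightarrow\quad b_n'\ge b_n(I)/2.\tag{6}$$

Suppose that no stage of Pacer ends during $I$. Let $x\ge y>1/2$ be its potentials before and after $I$. In each round of $I$, the competitor's light uploads are a feasible solution of **P**. During $I$, the quantities $\delta_n$ and $\theta(\Phi)$ only decrease, and the multipliers never exceed their final values. Summing the optimality inequalities of **P** over $I$ gives

$$x-y+\theta(x)\Gamma(I)\ \ge\ \sum_nb_n'\delta_n\ \ge\ \frac{y^2}{V'/v+\sum_n\phi_n/b_n'}.\tag{7}$$

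Here $\delta_n$ and $\phi_n$ are evaluated after $I$, and the second step uses (2) and the Cauchy–Schwarz inequality. Since $\phi_n\le1$ and $\sum_n\phi_n=y$,

$$\sum_n\frac{\phi_n}{b_n'}\le\min\Big\{\frac{V'}{a_{\min}},\ \frac{y}{\min_nb_n'}\Big\}.\tag{8}$$

*Case (i).* Each of the competitor's intervals has $b_n(I)\ge a_n/\varepsilon^*\ge\rho\Lambda\ge2\gamma$. By (6), $V'\le2\varepsilon^*$. By (8), the denominator in (7) is then at most $4/\rho$.

In every stage $\theta(x)\le5Kx^{3/2}$. For coarse stages this follows from $v>a_{\min}\ge\Lambda\rho\varepsilon^*$, which gives $\theta(x)\le Kx$.

Call $I$ *cheap* if $\Gamma(I)\le\rho/(160K)$. For a cheap interval in which no stage ends, (7) gives

$$\frac\rho4y^2\le x+\frac\rho{32}x^{3/2}\le\frac\rho{16}x^{3/2},$$

and hence

$$\ln(16y)\le\tfrac34\ln(16x).$$

Within a stage, $\ln(16\Phi)$ starts at $\Lambda$, never increases, and stays above 1 until the stage ends. Each stage therefore contains at most $4\ln\Lambda$ such intervals.

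At most $K$ intervals contain the end of a stage. By Lemma 3, at most $800\gamma K/\rho$ intervals are not cheap. Counting all intervals gives

$$\frac\rho{51}\le1+4\ln\Lambda+\frac{800\gamma}{\rho}\le5\ln\Lambda+3\sqrt\gamma,$$

which contradicts the choice of $\rho$.

*Case (ii).* Put $k=\lceil2\gamma\rceil\le3\gamma$. Merge the competitor's intervals into consecutive groups of $k$, including the rounds between them, and discard an incomplete group. Every merged interval has $b_n(I)\ge k$ and, by convexity of $1/b$, $V(I)\le\varepsilon^*/k$. By (6), $b_n'\ge\gamma$ and $V'\le\varepsilon^*/\gamma$.

Now call $I$ cheap if $\Gamma(I)\le\gamma/(4K\Lambda)$. Consider a cheap merged interval in which no stage ends.

- In a coarse stage, the denominator in (7) is at most $(1/\rho+y)/\gamma\le2y/\gamma$. Thus $x-y+\gamma x/4\ge\gamma y/2$.
- In a fine stage, it is at most $2V'/v\le2/(\gamma\rho)$. Thus $\gamma\rho y^2/2\le x+5\gamma x^{3/2}/(4\Lambda)\le3\gamma x^2$.

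Either inequality implies $y\le5x/6$. Each stage therefore contains at most $\ln(2N)/\ln(6/5)\le6\Lambda$ such intervals. At most $20K\Lambda$ merged intervals are not cheap, and at most $K$ contain the end of a stage. Hence

$$\frac{\rho K}{153\gamma}\le1+K+26K\Lambda\le27K\Lambda,$$

which again contradicts the choice of $\rho$. □

### B.3 Learning Analysis

Number the epochs from 0, so that epoch $j$ has tolerance $v^{(j)}=2^{-j}\beta\Delta$. If it closes, let $\hat w_j$ be the model drawn from it.

**Lemma 5.** *On every problem, Pacer halts with probability at most $1/10$. For every $j$ and every $\lambda\ge8$,*

$$\Pr\big[\text{epoch }j\text{ closes and }\|\nabla f(\hat w_j)\|^2>\lambda^2v^{(j)}\big]\le65/\lambda.$$

Proof. Let stage $k$ have model $w_k$, tolerance $v_k$, and estimate $g_k$. Write $G_k=\nabla f(w_k)$ and $e_k=g_k-G_k$. The schedule within a stage does not depend on that stage's gradients. Since the channel is fixed, the earlier stages determine $w_k$, $v_k$, the schedule of stage $k$, and whether it is completed. By (3), a completed stage has conditional mean $\mathbb E e_k=0$ and conditional second moment $\mathbb E\|e_k\|^2\le v_k$.

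All sums below are over completed stages. Put $\Sigma=\sum_kv_k$. Summing (4) gives $\sum_k\|G_k\|^2\le2\beta\Delta+\sum_k\|e_k\|^2$, and so

$$\mathbb E\sum_k\|g_k\|^2\le2\beta\Delta+2\,\mathbb E\Sigma.$$

An epoch with $\ell\ge1$ completed stages did not close after $\ell-1$ stages. Its sum of $\|g_k\|^2$ is thus at least $4v^{(j)}(\ell-1)$. Since $\sum_jv^{(j)}\le2\beta\Delta$,

$$4\Sigma\le\sum_k\|g_k\|^2+8\beta\Delta.$$

Together these inequalities give $\mathbb E\Sigma\le5\beta\Delta$. Halting requires $\Sigma>50\beta\Delta$, so Markov's inequality proves the first claim.

For the second claim we use the Dubins–Savage inequality [9]. If $Z_k$ is a martingale with $Z_0=0$ and accumulated conditional variance $U_k$, then for all $a,b>0$,

$$\Pr[\exists k:\ Z_k\ge aU_k+b]\le\frac1{1+ab}.$$

Write $v=v^{(j)}$. Summing over the stages of epoch $j$, let $Y=\sum\|G_k\|^2$ and $Z=-\sum\langle G_k,e_k\rangle$. The partial sums of $Z$ form a martingale, whose accumulated conditional variance is at most $vY$.

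Suppose that the epoch closes after $\ell$ stages with $Y>\lambda v\ell$. Then $Y-2Z\le\sum\|g_k\|^2\le4v\ell\le Y/2$, so

$$Z\ge\frac Y4\ge\frac{vY}{8v}+\frac{\lambda v}8.$$

This has probability at most $64/\lambda$. If instead $Y\le\lambda v\ell$, a uniformly drawn stage has $\|G_k\|^2>\lambda^2v$ with probability at most $1/\lambda$. □

### B.4 Completion of the Proof

For part (a), take $\rho$ as in Lemma 4(ii). For part (b), take $\rho$ as in Lemma 4(i) and set $c=c_1/600$. Since then $\rho\le600\sqrt\Lambda$, Theorem 1(b) gives the required condition $\rho\varepsilon^*\le a_{\min}/\Lambda$.

Let $j^*$ be the largest index with $v^{(j^*)}\ge\rho\varepsilon^*$, or 0 if there is none. In both cases $v^{(j^*)}\le2\rho\varepsilon^*$. Apply Lemma 5 to epoch $j^*+i$ with $\lambda=1200\cdot2^{i/2}$, for every $i\ge0$. These failure probabilities sum to less than $1/5$. Thus, with probability at least $7/10$, Pacer does not halt and every closed epoch $j\ge j^*$ satisfies

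$$\|\nabla f(\hat w_j)\|^2\le2\cdot1200^2\rho\varepsilon^*.$$

On this event, if $\rho\varepsilon^*\le\beta\Delta$, Lemma 4 shows that epoch $j^*$ closes, so the output is one of these models. If $\rho\varepsilon^*>\beta\Delta$, the only other possible output is 0, and $\|\nabla f(0)\|^2\le2\rho\varepsilon^*$. Finally, $\varepsilon^*\le\operatorname{opt}/c_1$ by Theorem 1(b). □

## C PROOFS OF THEOREMS 3, 4, AND 5

Take $m=1$, $\beta\Delta=1$, $N_0=P_{\max}=1$, and $B=M\ln2$. Unless stated otherwise, take $a_n=1$ and $\bar\tau=2T$. An upload at gain $h$ uses energy $P/\ln(1+hP)\ge1/h$. If $h\ge1$, the power $1/h$ uses airtime less than 2 and energy less than $2/h$. All clairvoyant schedules below use this power, so they meet the airtime budget.

Throughout, $\rho$ is a positive integer. If $N$ or $R$ is too small for the relevant construction to allow $\rho=1$, the claimed ratio is at most 1 for small enough $c$. It then follows from $\operatorname{err}\ge\operatorname{opt}$ on a long constant channel with large budgets.

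For an integer $K\ge2$, call an interval *good* if $V\le1/K$.

**Lemma 6.** *Consider a finitely supported random channel sequence with $\varepsilon^*\le1/(\rho K)$ always. Suppose that, for every randomized feasible online scheduler, the maximum number of disjoint good intervals has expectation at most $K/2$. Then the support forces ratio $c_1\rho/9$, and $\operatorname{opt}\le9/(\rho K)$ on it.*

Proof. Run an online algorithm on the random problem of Theorem 1(a) with $\varepsilon=1/K$. That problem is independent of the channel, so this defines a randomized online scheduler. By Markov's inequality, its resolution is at most $1/K$ with probability at most $1/2$. Hence

$$\Pr[\|\nabla f(\hat w)\|^2\le c_1/K]\le\tfrac12+\tfrac1{10}<\tfrac23.$$

Thus $\operatorname{err}\ge c_1/K$ on some sequence in the support. Theorem 1(b) gives the bound on $\operatorname{opt}$. □

### C.1 Proof of Theorem 3

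(a) Set every finite battery to $2T$. Let $k=4\rho$, $s_k=1$, and $s_{i-1}=8\rho^2s_i^2$, so that $s_0=(8\rho^2)^{2^k-1}$. The largest $\rho$ with $s_0\le N$ is $\Omega(\ln\Lambda)$.

Let $K$ be a large multiple of 4. The channel consists of $K/4$ independent episodes. In each episode, draw a uniformly random chain of client sets $A_0\supset\dots\supset A_k$ with $|A_i|=s_i$. The episode has $k$ passes, and pass $i$ has two parts.

1. For $2\rho Ks_i^2$ rounds, the gain is 1 on $A_{i-1}$ and 0 elsewhere.
2. For $2\rho KN^2$ rounds, the gain is 0 on $A_i$ and 1 elsewhere.

A clairvoyant schedule gives $2\rho Ks_i$ uploads to each member of $A_i$ in the first part, and $2\rho KN$ uploads to each other client in the second. All $\rho K$ passes then have $V\le1/(\rho K)$, so $\varepsilon^*\le1/(\rho K)$.

Now consider an online scheduler, and let $n^*$ be the single member of $A_k$. It can upload only in the first parts. Given the channel through the first part of pass $i$, it is uniform on $A_{i-1}$. Its expected number of uploads in the episode is therefore at most

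$$\sum_{i=1}^k\frac{2\rho Ks_i^2}{s_{i-1}}=K.$$

A good interval inside the episode needs at least $K$ uploads from $n^*$. Each episode thus contains at most one disjoint good interval in expectation. Fewer than $K/4$ disjoint intervals cross episode boundaries, so the expected total is at most $K/2$. Lemma 6 with $K\ge9/\delta$ proves (a).

(b) Take $a_n=1/(\rho KN)$. An interval now has $V\le1/(\rho K)$ if every client uploads in it, and $V=\infty$ otherwise. Use the same construction with $s_{i-1}=4\rho s_i$, and with parts of lengths $s_i$ and $N$.

A clairvoyant schedule hears every client in every pass. Online, $n^*$ uploads at most $\sum_is_i/s_{i-1}=1$ time per episode in expectation, so Lemma 6 applies as before. The requirement $(4\rho)^{4\rho}\le N$ allows $\rho=\Omega(\Lambda/\ln\Lambda)$. □

### C.2 Proof of Theorem 4

Take the largest $\rho$ for which $\ell=64\rho^2$ satisfies $2^\ell\le R$. Then $\rho=\Omega(\sqrt\gamma)$. Let $K\ge\max\{8\ell,9/\delta\}$ be a multiple of $64\rho$, put $T=2\ell K^2N^2$, and set every finite battery to 1.

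Start from a set $A_0$ of $2^\ell$ battery-limited clients. In phase $i=1,\dots,\ell$, split $A_{i-1}$ by index into two halves of size $s_i=2^{\ell-i}$. Each half has a subphase of $K^2N^2$ rounds, in which its members have gain $s_iK^2/8$ and all other clients have gain $4T$. After both subphases, a uniformly random half becomes $A_i$ and the other is discarded.

A clairvoyant schedule uses only the subphases of discarded halves, and forms $K/(64\rho)$ intervals in each. In an interval, every member of the half uploads $2\rho Ks_i$ times and every other client uploads $2\rho KN$ times. These intervals fit in the subphase, satisfy $V\le1/(\rho K)$, and number $\rho K$ in total.

A client is discarded at most once, and in that subphase it spends energy at most

$$\frac K{64\rho}\cdot2\rho Ks_i\cdot\frac{16}{s_iK^2}=\frac12.$$

Its other uploads cost at most $T\cdot2/(4T)=1/2$. The schedule is therefore feasible, and $\varepsilon^*\le1/(\rho K)$.

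For an online scheduler, let $X_i$ be the maximum number of disjoint good intervals lying inside subphases of phase $i$. By the Cauchy–Schwarz inequality, each needs at least $Ks_i^2$ uploads from the corresponding half, which use energy at least $8s_i/K$.

Given the channel through phase $i$, the single member $n^*$ of $A_\ell$ is uniform on the $2s_i$ clients of $A_{i-1}$. Its expected energy in phase $i$ is thus at least $4\,\mathbb EX_i/K$. Its battery constraint gives $\sum_i\mathbb EX_i\le K/4$. At most $2\ell\le K/4$ disjoint intervals cross subphase boundaries, so Lemma 6 applies. □

### C.3 Proof of Theorem 5

Take $N=R=2$, $E_1=E_2=1$, and $\ell=11\rho^2$. For $j=1,\dots,\ell$, put $h_j=4\rho^24^j$. Phase $j$ lasts $h_j$ rounds, and both clients have gain $h_j$ during it. Thus $\ln T=O(\rho^2)$. Let $\boldsymbol h^{[j]}$ follow this sequence through phase $j$ and be zero afterwards.

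On $\boldsymbol h^{[j]}$, a clairvoyant schedule uses only phase $j$. It forms $\rho2^j$ intervals, each with $2\rho2^j$ uploads per client. Each client spends energy at most $2\rho^24^j\cdot2/h_j=1$. Hence $\operatorname{opt}(\boldsymbol h^{[j]})\le9/(\rho2^j)$.

Suppose that a channel-only algorithm has $\operatorname{err}<c_12^{-j}$ on $\boldsymbol h^{[j]}$ for every $j$. By Theorem 1(a), its schedule on $\boldsymbol h^{[j]}$ has resolution at most $2^{-j}$ with probability at least $2/3-1/10>1/2$. Such a schedule contains at least $4^j$ uploads from client 1.

Let $U_j$ count the uploads of client 1 through phase $j$, with $U_0=0$. The scheduler is online and does not depend on the problem, so $U_j$ has the same law on $\boldsymbol h^{[\ell]}$ as on $\boldsymbol h^{[j]}$. On $\boldsymbol h^{[\ell]}$ we therefore have $\mathbb EU_j\ge4^j/2$ for all $j$. The battery constraint and summation by parts give

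$$1\ge\mathbb E\sum_{j=1}^\ell\frac{U_j-U_{j-1}}{h_j}\ge\frac34\sum_{j=1}^\ell\frac{\mathbb EU_j}{h_j}\ge\frac{3\ell}{32\rho^2}>1,$$

a contradiction. For some $j$, then,

$$\operatorname{err}\ge c_12^{-j}\ge\frac{c_1\rho}{9}\operatorname{opt}(\boldsymbol h^{[j]}).$$

Since $\rho$ is arbitrary and $\rho=\Omega(\sqrt{\ln T})$, the theorem follows. □
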